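# How Many Permutations Maximize Power? Optimal Monte Carlo Budgets for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a Monte Carlo permutation test is known to have infinitely many local maxima in the number of sampled permutations. We ask where its global maximum lies, counting the exact test as an infinite budget. We study the one-sided sign test and the one-sided Fisher test with two groups of size $n$, under local alternatives and, for Fisher's test, a pooled success probability other than $1/2$. On a set of sample sizes of density one half, the optimal budget is asymptotic to $cn/\log n$ and beats the exact test by order $n^{-1/2}$. The constant $c$ is explicit and does not depend on the effect size. On a second set of density one half, the exact sign test beats every finite budget, and the optimal budget for Fisher's test is at least of order $n^2/\log n$. Nevertheless, for all but countably many success probabilities, some finite budget is strictly more powerful than Fisher's exact test on a set of sample sizes of density one.

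## 1 Introduction

Since Dwass (1957), permutation tests have usually been run with $B$ randomly drawn permutations, and the exact test has served as the ideal that this procedure approximates. Hope (1968) and Jöckel (1986) supported this view by proving, under monotone likelihood ratio and concavity conditions, that power increases along budgets with $(B+1)\alpha\in\mathbb N$. Hall and Titterington (1989) and Davidson and MacKinnon (2000) studied how much power a finite budget loses.

Cha, Lee, Schrab and Kim (2026) recently showed that the power curve has infinitely many strict local maxima in $B$ whenever the test is non-degenerate. In a two-group Bernoulli example, they also computed a curve that stays below the exact power for $n=15$ and rises above it for $n=25$. The second curve must have a global maximum at a finite budget. Their theorem is local and does not locate this maximum, and we know of no result that does.

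Oscillations caused by discreteness go back to Esseen (1945), and are well documented for binomial inference (Brown, Cai and DasGupta, 2002; Chernick and Liu, 2002). Decrouez and Hall (2013) related such terms to the arithmetic of the sample sizes, and Götze and van Zwet (2006) found finer oscillations for a discrete non-lattice statistic. It is also classical that randomization recovers the power lost to discreteness (Tocher, 1950). We build on these ideas by viewing Monte Carlo error as a randomization whose strength is set by $B$. A different mechanism by which fewer permutations give more power, based on specially chosen subgroups, is due to Koning (2024).

The aim of this article is to locate the most powerful budget for the two classical permutation tests with binary outcomes. The answer depends on a fractional part determined by the sample size, and it separates the two tests. The exact sign test is optimal for half of all sample sizes. Under an irrationality condition, Fisher's exact test is optimal for almost none.

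Section 2 defines the problem and Section 3 states the results. Section 4 returns to the example of Cha et al., and Section 5 discusses consequences and limitations. All proofs are in Appendix A.

## 2 Optimal Monte Carlo budgets

### 2.1 The Monte Carlo test as an exact test at a random level

Let $q=q(\mathcal X)$ be the exact permutation $p$-value of the data $\mathcal X$. Draw $B$ transformations uniformly with replacement. Given $\mathcal X$, the number $R_B$ of resampled statistics at least as large as the observed one is $\mathrm{Binomial}(B,q)$. The Monte Carlo test rejects when $(1+R_B)/(B+1)\le\alpha$. We write $\mathrm{Pow}(B)$ for its unconditional power and set $\mathrm{Pow}(\infty)=\mathbb P(q\le\alpha)$.

Throughout, $N=B+1$ and $j=\lfloor N\alpha\rfloor$. If $j=0$, the test never rejects. Otherwise, representing $R_B$ through uniform order statistics gives the standard identity
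$$
\mathrm{Pow}(B)=\mathbb P(q\le V_B),\qquad V_B\sim\mathrm{Beta}(j,N-j)\ \text{ independent of }\mathcal X. \tag{1}
$$
Since $V_B\to\alpha$ in probability, $\limsup_{B\to\infty}\mathrm{Pow}(B)\le\mathrm{Pow}(\infty)$. The power therefore attains its maximum on $\mathbb N\cup\{\infty\}$. At sample size $n$, let $B_n^\star$ be any maximizer and let
$$
\Delta_n=\mathrm{Pow}(B_n^\star)-\mathrm{Pow}(\infty)\ge0 .
$$

### 2.2 Two binary experiments

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the standard normal law, and let $\mathrm{frac}\{x\}=x-\lfloor x\rfloor$. Put
$$
z=\bar\Phi^{-1}(\alpha),\qquad \varsigma^2=\alpha(1-\alpha)/\varphi(z)^2 .
$$

**Assumption 1 (Local alternatives).** The level $\alpha\in(0,1/2)$ and the effect size $\delta>0$ are fixed, and the data come from one of the following experiments.

- **(S) Sign test.** The statistic is the number $K\sim\mathrm{Binomial}(n,(1+\delta/\sqrt n)/2)$ of positive signs among $n$, and the group acts by sign flips. Set
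$$v=\sqrt n/2,\qquad \kappa=0,\qquad x_n=\mathrm{frac}\{(n+1)/2+zv\}.$$
- **(F) Fisher's test.** Fix $p\in(0,1/2)$ and set
$$v=\sqrt{2np(1-p)},\qquad \kappa=z(1-2p)/2,\qquad x_n=\mathrm{frac}\{zv\}.$$
The two groups have independent success counts $X\sim\mathrm{Binomial}(n,p+\delta v/(2n))$ and $Y\sim\mathrm{Binomial}(n,p-\delta v/(2n))$. The statistic is $X$, and the group permutes the $2n$ outcomes.

The case $p>1/2$ reduces to (F) by exchanging the two outcomes and the two groups. In both experiments the exact power tends to $\bar\Phi(z-\delta)$. The phase $x_n$ is equidistributed in $[0,1)$ by Fejér's theorem (Kuipers and Niederreiter, 1974), applied in (S) to even and odd $n$ separately.

## 3 The global maximum of the power curve

By (1), a finite budget perturbs the level at random. This has two opposing effects. It costs power because the limiting power is a concave function of the level. It may also gain power by smoothing the staircase formed by the attainable $p$-values. To describe the smoothing, define, for $Z\sim\mathcal N(0,1)$,
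$$
\Psi_0(x)=x-\lceil x\rceil+\tfrac12,\qquad 
\Psi_t(x)=\mathbb E\,\Psi_0(x+\sqrt t Z)=-\sum_{k\ge1}e^{-2\pi^2k^2t}\,\frac{\sin 2\pi kx}{\pi k}\quad(t>0).
$$

**Proposition 1.** *Under Assumption 1, fix $\varepsilon>0$ and let $t=\varsigma^2v^2/N$. Uniformly over $N\ge1/\alpha$ and large $n$ with $x_n\in[\varepsilon,1-\varepsilon]$,*
$$
\frac{\mathrm{Pow}(B)-\mathrm{Pow}(\infty)}{\varphi(z-\delta)}
=\frac{\Psi_{\kappa^2+t}(x_n)-\Psi_{\kappa^2}(x_n)}{v}
-\frac1N\left(\frac{\delta\varsigma^2}{2}+\frac{\mathrm{frac}\{N\alpha\}}{\varphi(z)}\right)
+O\!\left(\frac1{v^2}+\frac1{v\sqrt N}+\frac1{N^{3/2}}\right).
$$

When $x_n<1/2$, the first term is positive and approaches its supremum exponentially fast in $t$. The cost grows linearly in $t$. Balancing the two gives our first result.

**Theorem 1 (The $n/\log n$ law).** *Under Assumption 1, fix $\varepsilon>0$ and let $n\to\infty$ with $x_n\in[\varepsilon,\frac12-\varepsilon]$. Then*
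$$
B_n^\star\sim\frac{4\pi^2\varsigma^2v^2}{\log n},\qquad 
\Delta_n=\frac{\varphi(z-\delta)\,|\Psi_{\kappa^2}(x_n)|}{v}+O\!\left(\frac{\log n}{n}\right)\asymp n^{-1/2},
$$
*and $\mathrm{frac}\{(B_n^\star+1)\alpha\}\to0$.*

**Remark 1.** At $\alpha=0.05$, the leading term is about $44\,n/\log n$ in (S) and $353\,p(1-p)\,n/\log n$ in (F), for every $\delta$. For rational $\alpha$, the last assertion says that the global optimum eventually satisfies $(B+1)\alpha\in\mathbb N$, the rule recommended by Cha et al.

**The other half of the sample sizes.** When $x_n>1/2$, both terms in Proposition 1 are negative. The expansion then says nothing about very large budgets, for which its remainder dominates.

**Theorem 2.** *Under Assumption 1, fix $\varepsilon>0$ and let $n\to\infty$ with $x_n\in[\frac12+\varepsilon,1-\varepsilon]$.*

*(i) In (S), for all large such $n$, $\mathrm{Pow}(B)<\mathrm{Pow}(\infty)$ for every finite $B$.*

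*(ii) In (F), $\Delta_n=O(1/n)$ and*
$$
B_n^\star\ge(1-o(1))\,\frac{\pi^2\varsigma^2v^4}{\kappa^2\log n}.
$$

Part (ii) allows $B_n^\star=\infty$, and part (i) might suggest that this is typical. However, Fisher's $p$-value also depends on the total number of successes. This creates many finer staircases, each with steps of order $1/n$. The next theorem shows that some budget almost always profits from them.

**Theorem 3 (Fisher's exact test is almost never optimal).** *In experiment (F), suppose that at least one of $p^2/(1-2p)$ and $z^2(1-2p)$ is irrational. For every $\varepsilon>0$ there is $C<\infty$ such that*
$$
B_n^\star\le Cn^2\qquad\text{and}\qquad \Delta_n\ge\frac1{Cn}
$$
*for all $n$ outside a set of upper density at most $\varepsilon$. In particular, the sample sizes at which some finite budget is strictly more powerful than the exact test have density one.*

Letting $\varepsilon$ decrease slowly gives the following summary. It holds outside a set of $n$ of density zero, and its last entry uses the irrationality condition.

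| | $x_n<1/2$ | $x_n>1/2$ |
|---|---|---|
| Sign test | $B_n^\star\sim\pi^2\varsigma^2\,n/\log n$ | $B_n^\star=\infty$ |
| Fisher's test | $B_n^\star\sim8\pi^2\varsigma^2p(1-p)\,n/\log n$ | $B_n^\star=n^{2+o(1)}$ |

## 4 A concrete example

The example of Cha et al. has $\alpha=0.05$, two groups of size $n$, and success probabilities $p_1\in(0,1)$ and $0$. It lies outside Assumption 1 but can be treated directly. If there are $s$ successes, the exact $p$-value is
$$
q(s)=\prod_{i=0}^{s-1}\frac{n-i}{2n-i},
$$
which is nondecreasing in $n$ and tends to $2^{-s}$. Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ and $I_s=\mathrm{kl}(0.05,2^{-s})$. Then $I_4\approx0.001426$ and $I_5\approx0.004933$.

**Proposition 2.** *In this example, fix any $p_1\in(0,1)$.*

*(i) For every $n\ge16$, all sufficiently large finite budgets are strictly more powerful than the exact test.*

*(ii) As $n\to\infty$, $B_n^\star\sim(\log n)/(I_5-I_4)$, where $1/(I_5-I_4)\approx285$.*

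Thus the behavior reported by Cha et al. at $n=15$ occurs at no larger sample size.

## 5 Main takeaways

- **The exact test need not be the most powerful choice.** For binary outcomes the optimum can be a finite budget, even a sublinear one. Its order of magnitude can change abruptly with $n$.
- **The gains are small.** Under Assumption 1 they come from discreteness and are of order $n^{-1/2}$ or $n^{-1}$. By the conditional Neyman–Pearson lemma, the randomized exact test is at least as powerful as every budget. The constants in Remark 1 are asymptotic and should not be read as small-sample approximations.
- **The optimum may depend on a nuisance parameter.** For the sign test, the phase and the leading term of $B_n^\star$ depend only on $n$ and $\alpha$. For Fisher's test they depend on $p$, and Theorem 3 does not assert that one budget wins for all $p$.

We have not treated $p=1/2$ in (F), unequal groups, two-sided tests, or phases approaching $0$, $1/2$ or $1$. In the second regime of (F), our upper and lower bounds differ by a logarithmic factor.

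## Appendix A. Proofs

Constants $c,C>0$ may depend on $\alpha,\delta,p,\varepsilon$, but not on $n$ or $B$. Set
$$
\zeta=\bar\Phi^{-1}(q),\qquad H(w)=\mathbb P(\zeta\ge w),\qquad W=\bar\Phi^{-1}(V_B),
$$
with $W=z$ when $B=\infty$. Then $\mathrm{Pow}(B)=\mathbb EH(W)$. Unless stated otherwise, estimates in $w$ are uniform on a fixed compact interval $J\subset(0,\infty)$ with $z$ in its interior.

### A.1 Preliminaries

**Lemma 1.** *For $t>0$, the derivative $\partial_t\Psi_t=\frac12\Psi_t''$ is positive on $(0,\frac12)$ and negative on $(\frac12,1)$. Uniformly in $t\ge0$:*

- *$|\Psi_t|\le Ce^{-2\pi^2t}$ everywhere;*
- *$-\Psi_t\ge ce^{-2\pi^2t}$ on $[\varepsilon,\frac12-\varepsilon]$;*
- *$|\Psi_t'|\le C$ on $[\varepsilon/2,1-\varepsilon/2]$.*

*Proof.* With $r=e^{-2\pi^2t}$, Poisson summation and Jacobi's triple product give
$$
1-\Psi_t'(x)=\sum_{i\in\mathbb Z}\frac1{\sqrt t}\,\varphi\Big(\frac{i-x}{\sqrt t}\Big)=\prod_{k\ge1}(1-r^{2k})(1+2r^{2k-1}\cos2\pi x+r^{4k-2}). \tag{2}
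$$
The product gives the sign of $\Psi_t''$, and the sum gives the bound on $\Psi_t'$. On $(0,\frac12)$, $\Psi_t$ increases strictly in $t$ to zero and so is negative. The remaining bounds follow from the Fourier series for large $t$ and from compactness for bounded $t$. ∎

**Lemma 2.** *We have $\mathbb EV_B=\alpha-\mathrm{frac}\{N\alpha\}/N$, $\ \mathbb E(V_B-\alpha)^2=\alpha(1-\alpha)/N+O(N^{-2})$, and $\mathbb P(|V_B-\alpha|>r)\le Ce^{-cNr^2}$.*

*Moreover, suppose $g(z)=0$, $g'(z)=1$, $\frac12\le g'\le2$, and $g'$ has Lipschitz constant $O(1)$. Then the law of $g(W)$ is within $O(N^{-1/2})$ of $\mathcal N(0,\varsigma^2/N)$ in total variation.*

*Proof.* The first claims follow from the beta moments and from Hoeffding's inequality for uniform order statistics. By Stirling's formula, $\sqrt N(V_B-\alpha)/\sqrt{\alpha(1-\alpha)}$ has density $\varphi(y)\{1+O((1+|y|^3)N^{-1/2})\}$ on $|y|\le N^{1/6}$. The map sending this variable to $-\sqrt N g(W)/\varsigma$ is $y+O(y^2N^{-1/2})$, with derivative $1+O(|y|N^{-1/2})$. The transformed density therefore has the same form on $|y|\le N^{1/6}/2$. Integrating gives the claim. ∎

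**Lemma 3.** *Let $K$ be a sum of independent Bernoulli variables with mean $\mu$, variance $\sigma^2\ge1$ and cumulants $\chi_3,\chi_4$. For an integer $k$, let $y=(k-\frac12-\mu)/\sigma$. Then*
$$\mathbb P(K\ge k)=\bar\Phi(y)+O(\sigma^{-2}+|\chi_3|\sigma^{-3}).$$
*If $K-\mu$ is symmetric, then*
$$
\mathbb P(K\ge k)=\bar\Phi(y)+\varphi(y)\Big\{\frac{\chi_4(y^3-3y)}{24\sigma^4}-\frac{y}{24\sigma^2}\Big\}+O(\sigma^{-4}).
$$

*Proof.* This is the usual lattice Edgeworth expansion. The Dirichlet kernel gives
$$
\mathbb P(K\ge k)=\frac12+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathbb E\sin\{u(K-k+\frac12)\}}{2\sin(u/2)}\,du .
$$
The characteristic function of $K-\mu$ has modulus at most $e^{-2\sigma^2u^2/\pi^2}$ on $[-\pi,\pi]$. For $|u|\le1$ its logarithm is $-\sigma^2u^2/2+O(|\chi_3u^3|+\sigma^2u^4)$. In the symmetric case it is $-\sigma^2u^2/2+\chi_4u^4/24+O(\sigma^2u^6)$, with $\chi_4=O(\sigma^2)$. Insert these expansions and $1/(2\sin(u/2))=u^{-1}(1+u^2/24+O(u^4))$, and integrate. ∎

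In experiment (F), write $D=X-Y$, $S=X+Y$, $\lambda=1-2p$ and $\kappa_w=w\lambda/2$. For real $s$, let
$$
\xi=\frac{s-2np}{v},\qquad v_s^2=\frac{s(2n-s)}{2n}=v^2+\lambda v\xi-p(1-p)\xi^2. \tag{3}
$$
Let $\mathcal S=\{s:|\xi|\le\log n\}$. By Hoeffding's inequality, $\mathbb P(|S-2np|>cv\log n)=O(n^{-10})$ for every fixed $c>0$. Let $\varrho(d,s)$ be the joint mass function of $(D,S)$ on the lattice $d\equiv s\pmod 2$, extended to real arguments by gamma functions.

**Lemma 4.** *In (F), there is a smooth function $Q$, not depending on $n$, such that*
$$
b(w,s)=1+v_s\{w-Q(w,s/(2n))/n\},\qquad H^\circ(w)=\mathbb P(D\ge b(w,S),\ S\in\mathcal S)
$$
*satisfy*
$$
H^\circ(w+Cn^{-2})\le H(w)\le H^\circ(w-Cn^{-2})+O(n^{-10}). \tag{4}
$$
*Uniformly for $s\in\mathcal S$ and $d=O(v)$,*
$$
\begin{gathered}
b=1+wv+\kappa_w\xi+O\big((1+\xi^2)/v\big),\qquad \partial_wb\sim v,\qquad \partial_sb\sim\kappa_w/v,\\
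\partial_w^2b=O(v^{-1}),\qquad \partial_w\partial_sb=O(v^{-1}),\qquad \partial_s^2b=O(v^{-3}),
\end{gathered}\tag{5}
$$
$$
\begin{gathered}
\varrho=\frac2{v^2}\,\varphi\Big(\frac dv-\delta\Big)\varphi(\xi)\Big\{1+O\Big(\frac{1+|\xi|^3}{v}\Big)\Big\},\\
\partial_s\log\varrho=-\frac\xi v+O\Big(\frac{1+\xi^2}{v^2}\Big),\qquad \partial_s^2\log\varrho=O(v^{-2}).
\end{gathered}\tag{6}
$$

*Proof.* Given $S=s$, the permutation law of $X$ is hypergeometric. It is therefore the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). It is symmetric about $s/2$, with variance $\frac14v_s^2\cdot 2n/(2n-1)$.

By the formula for hypergeometric factorial moments, its fourth cumulant is a polynomial of degree at most four in $r=s/(2n)$, with coefficients rational in $n$. This cumulant is $O(n)$ uniformly in $r$, so it equals $n$ times a fixed polynomial in $r$, plus $O(1)$.

For bounded $y=(D-1)/v_s$, Lemma 3 now gives $\zeta=y+Q(y,r)/n+O(n^{-2})$ with $Q$ smooth. Inverting this relation and using that $\zeta$ increases with $D$ proves (4). Differentiating (3) gives (5). Stirling's series and its derivatives, applied to the binomial masses at $(s+d)/2$ and $(s-d)/2$, give (6). ∎

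### A.2 Proof of Proposition 1

Let $a=\frac12$ in (S) and $a=1$ in (F), and define
$$
\widetilde H(w)=\bar\Phi(w-\delta)+\frac{\varphi(w-\delta)}{v}\Big\{\Psi_{(\kappa w/z)^2}\big(x_n+v(w-z)\big)-a\Big\}.
$$
We first show that, for some $e=O(v^{-2})$ not depending on $w$,
$$
\widetilde H(w+e)-Cv^{-2}\le H(w)\le\widetilde H(w-e)+Cv^{-2}. \tag{7}
$$

*Experiment (S).* Lemma 3 gives $\zeta=(K-\frac{n+1}2)/v+O(v^{-2})$ on bounded ranges. Under the alternative, $K$ has variance $v^2+O(1)$ and third cumulant $O(v)$. Hence $\mathbb P(K\ge k)=\bar\Phi((k-\frac{n+1}2)/v-\delta)+O(v^{-2})$. Taking $k=\lceil\frac{n+1}2+(w\pm e)v\rceil$ and expanding $\bar\Phi$ gives (7).

*Experiment (F).* The Bernoulli sum $D+n$ has variance $v^2+O(1)$ and third cumulant $O(v)$. With $d_*=\lceil1+wv\rceil$, Lemma 3 gives
$$
\mathbb P(D\ge d_*)=\bar\Phi(w-\delta)-\frac{\varphi(w-\delta)}v\big(d_*-\tfrac12-wv\big)+O(v^{-2}).
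$$
To obtain $H^\circ(w)$ up to $O(n^{-10})$, we add the points with $d<d_*$ and $d\ge b(w,s)$, and remove those with $d\ge d_*$ and $d<b(w,s)$, always with $s\in\mathcal S$.

Write $y_d=d-1-wv$. Only rows with $|y_d|\le C\log n$ contain such points. By (5), the boundary in row $d$ lies at $\xi=y_d/\kappa_w+O((1+y_d^2)/v)$. By (6) and a Riemann sum of mesh $2/v$, the signed correction from this row is
$$
\frac{\varphi(w-\delta)}v\big\{\Phi(y_d/\kappa_w)-\mathbf 1\{d\ge d_*\}\big\}+O(v^{-2}e^{-cy_d^2}+n^{-10}).
$$
The sum over $d$ of the expression in braces is
$$
d_*-\mathbb E\lceil1+wv+\kappa_wZ\rceil=d_*-\tfrac32-wv+\Psi_{\kappa_w^2}(wv).
$$
Thus $H^\circ=\widetilde H+O(v^{-2})$, and (4) gives (7).

*Averaging over $W$.* The event $W\notin J$ has probability $O(e^{-cN})$. The function $G(u)=\bar\Phi(\bar\Phi^{-1}(u)-\delta)$ satisfies $G'(\alpha)=\varphi(z-\delta)/\varphi(z)$ and $G''(\alpha)=-\delta\varphi(z-\delta)/\varphi(z)^2$. By Lemma 2,
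$$
\mathbb E\bar\Phi(W-\delta)=G(\alpha)-\frac{\varphi(z-\delta)}N\Big(\frac{\delta\varsigma^2}2+\frac{\mathrm{frac}\{N\alpha\}}{\varphi(z)}\Big)+O(N^{-3/2}).
$$
In the second term of $\widetilde H(W\pm e)$, replace the factor $\varphi(\cdot-\delta)$ and the subscript of $\Psi$ by their values at $z$. Then replace $W-z$ by a $\mathcal N(0,\varsigma^2/N)$ variable. By Lemma 2, the total error is $O(v^{-1}N^{-1/2}+v^{-2})$, and the result is
$$v^{-1}\varphi(z-\delta)\{\Psi_{\kappa^2+t}(x_n\pm ve)-a\}.$$
By Lemma 1, removing $ve$ costs $O(v^{-2})$. Subtracting (7) at $w=z$ completes the proof. ∎

We will also use the following observation. Since $\zeta$ converges in law to $\mathcal N(\delta,1)$ and $G$ is increasing and strictly concave, every fixed budget with $j\ge1$ has limiting power $\mathbb EG(V_B)<G(\alpha)$. Consequently,
$$
\text{any sequence of budgets with }\mathrm{Pow}(B)\ge\mathrm{Pow}(\infty)\text{ tends to infinity with }n. \tag{8}
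$$

### A.3 Proof of Theorem 1

Maximizing power is the same as minimizing
$$\mathcal L(B)=v|\Psi_{\kappa^2}(x_n)|-v^2\,\frac{\mathrm{Pow}(B)-\mathrm{Pow}(\infty)}{\varphi(z-\delta)}.$$
By Proposition 1,
$$
\mathcal L(B)=v|\Psi_{\kappa^2+t}(x_n)|+\Big(\frac\delta2+\frac{\mathrm{frac}\{N\alpha\}}{\varsigma^2\varphi(z)}\Big)t+O(1+\sqrt t+tN^{-1/2}). \tag{9}
$$
By Lemma 1, the first term is of exact order $ve^{-2\pi^2t}$.

Put $t_0=(\log v)/(2\pi^2)$. For each $\eta>0$, the set $\{N:\mathrm{frac}\{N\alpha\}<\eta\}$ has bounded gaps. We can therefore choose budgets with $t\ge t_0$, $t\sim t_0$ and $\mathrm{frac}\{N\alpha\}\to0$. Comparison with these gives
$$\mathcal L(B_n^\star)\le(\delta/2+o(1))\,t_0.$$
Since $\mathcal L(\infty)\asymp v$, the optimum is finite for large $n$. It tends to infinity by (8).

Now apply (9) at $B_n^\star$. It gives $t\le(1+o(1))t_0$ and $ve^{-2\pi^2t}=O(t_0)$. The second bound implies $t\ge t_0-O(\log t_0)$. Hence $t\sim t_0\sim(\log n)/(4\pi^2)$, which is the formula for $B_n^\star$. Substituting $t\sim t_0$ into (9) shows that $\mathrm{frac}\{N\alpha\}\to0$ and $|\mathcal L(B_n^\star)|=O(\log n)$. This gives the formula for $\Delta_n$. ∎

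### A.4 Proof of Theorem 2

Consider finite budgets with $\mathrm{Pow}(B)\ge\mathrm{Pow}(\infty)$. By (8) and the inequality $v^{-1}N^{-1/2}\le\eta/N+1/(\eta v^2)$, the negative $1/N$ term in Proposition 1 absorbs the remainder up to $O(v^{-2})$. Thus
$$
0\le\frac{\mathrm{Pow}(B)-\mathrm{Pow}(\infty)}{\varphi(z-\delta)}\le\frac{\Psi_{\kappa^2+t}(x_n)-\Psi_{\kappa^2}(x_n)}v+Cv^{-2}. \tag{10}
$$

**Part (i).** Suppose such budgets exist for infinitely many $n$. By Lemma 1, (10) forces $t\to0$. Equivalently, $Nh^2\to\infty$, where $h=\varphi(z)/v$.

The attainable $p$-values adjacent to $\alpha$ are
$$q_-=\alpha-(1-x_n)h+O(h^2),\qquad q_+=\alpha+x_nh+O(h^2),$$
and $\mathbb P(q=q_-)\asymp h$. The density $f$ of $V_B$ satisfies
$$
(\log f)'(u)=-\frac{N(u-\alpha)+O(1)}{u(1-u)}. \tag{11}
$$
For large $n$, it follows that $f$ increases on $[\alpha-h/2,q_-]$ and that $f(u)\le f(q_+)e^{-(u-q_+)/h}$ for $u\ge q_+$. Also, (7) gives $\mathbb P(\alpha<q\le u)\le C(u-\alpha)$ for $u\ge q_+$. Hence
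$$
\mathbb P(\alpha<q\le V_B)\le Ch^2f(q_+),\qquad \mathbb P(V_B<q\le\alpha)\ge ch^2f(\alpha-h/2).
$$
The first probability minus the second is $\mathrm{Pow}(B)-\mathrm{Pow}(\infty)$. Integrating (11),
$$
\log\frac{f(\alpha-h/2)}{f(q_+)}=\frac{Nh^2\,(x_n^2-\frac14+o(1))}{2\alpha(1-\alpha)}\to\infty .
$$
The difference is therefore negative for large $n$, a contradiction.

**Part (ii).** Since $\kappa>0$, Lemma 1 gives $\Psi_{\kappa^2+t}(x_n)-\Psi_{\kappa^2}(x_n)\le-c\min(t,1)$. Then (10) yields $\Delta_n=O(v^{-2})$ and $t=O(1/v)$, so $B_n^\star\ge c_0v^3$ for some $c_0>0$.

For budgets this large we need a finer expansion. Let $m=\lfloor zv\rfloor$. For integers $|i|\le\frac\kappa2\log n$, put $d_i=m+1+i$. For $|w-z|\le v^{-5/4}$, (5) shows that $b(w,s)=d_i$ has a unique solution $s_i(w)\in\mathcal S$. Define
$$
\theta_i(w)=\frac{d_i-s_i(w)}2,\qquad\theta_{n,i}=\theta_i(z),\qquad\varrho_i=\varrho(d_i,s_i(z)),\qquad\tau=\frac{\varsigma^2v^4}{4\kappa^2N}.
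$$

**Lemma 5.** *In (F), fix $c_0>0$. There is a number $L_n$, not depending on $B$, such that, uniformly for $c_0v^3\le N\le\infty$, $\mathrm{Pow}(B)$ lies between two quantities of the form*
$$
L_n+\Big\{\frac{\varsigma^2\varphi(z-\delta)}2\Psi_{\kappa^2}''(x_n)+o(1)\Big\}\frac vN+\sum_i\varrho_i\,\Psi_{(1+o(1))\tau}\big(\theta_{n,i}+O(1/n)\big)+O\Big(\frac1{v^3}+\frac1{v\sqrt N}\Big).
$$
*The error terms are uniform in $i$, and $v^2\varrho_i\le Ce^{-ci^2}$.*

*Proof.* By (5) and implicit differentiation, uniformly in $i$ and $|w-z|\le v^{-5/4}$,
$$
\frac{s_i(w)-2np}v=\frac{i-x_n}\kappa+O(v^{-1/4}),\qquad s_i'\sim-\frac{v^2}\kappa,\qquad s_i''=O(v^2). \tag{12}
$$
With (6), this gives $|\partial_s^k\varrho(d_i,s_i(w))|\le Cv^{-2-k}e^{-ci^2}$ for $k=0,1,2$.

Rows other than the $d_i$ contribute to $H^\circ(w)-H^\circ(z)$ only through points with $|\xi|\ge\frac13\log n$. These have total mass $O(n^{-10})$. In each remaining row we use the Euler–Maclaurin formula
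$$
\sum_{\substack{a_1<s\le a_2\\ s\equiv d\ (2)}}g(s)=\frac12\int_{a_1}^{a_2}g+\Big[g(s)\,\Psi_0\Big(\frac{d-s}2\Big)\Big]_{a_1}^{a_2}+O\Big(|g'(a_1)|+|g'(a_2)|+\int_{a_1}^{a_2}|g''|\Big).
$$
The intervals have length $O(v^{3/4})$, so the errors sum to $O(v^{-3})$. Collecting the terms that do not depend on $w$ into $L_n$, we obtain
$$
H^\circ(w)=L_n+\mathcal M(w)+\sum_i\varrho(d_i,s_i(w))\,\Psi_0(\theta_i(w))+O(v^{-3}), \tag{13}
$$
where $\mathcal M(w)=\frac12\sum_i\int_{s_i(z)}^{s_i(w)}\varrho(d_i,s)\,ds$. By (6), (12) and the derivative of (2), we have $\mathcal M'=O(1)$ and
$$
\mathcal M''=\frac{v\varphi(z-\delta)}{\kappa^2}\sum_i\varphi'\Big(\frac{i-x_n}\kappa\Big)+o(v)=v\varphi(z-\delta)\Psi_{\kappa^2}''(x_n)+o(v).
$$

By (4), it remains to average (13) at $w=W+e$ with $e=\pm Cn^{-2}$. For $N=\infty$ the claim is immediate. Otherwise restrict to $|W-z|\le v^{-5/4}/2$, whose complement has probability $O(\exp(-c\sqrt v))$. By Lemma 2, the restricted first and second moments of $W-z$ are $O(1/N)$ and $(\varsigma^2+o(1))/N$. Taylor expansion of $\mathcal M$ then gives the term in $v/N$.

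Replacing $\varrho(d_i,s_i(w))$ by $\varrho_i$ in (13) costs $O(v^{-1}N^{-1/2}+v^{-3})$ on average. Finally, apply Lemma 2 to
$$g(w)=\{\theta_i(w+e)-\theta_i(z+e)\}/\theta_i'(z+e),$$
extended linearly outside the window. Its hypotheses hold by (12). Since $\theta_i'\sim v^2/(2\kappa)$, the average of $\Psi_0(\theta_i(W+e))$ equals $\Psi_{(1+o(1))\tau}(\theta_{n,i}+O(1/n))$ up to $O(N^{-1/2}+\exp(-c\sqrt v))$. ∎

To finish part (ii), let $N_0=\pi^2\varsigma^2v^4/(\kappa^2\log n)$, fix $\eta\in(0,1)$, and put $N_1=\lfloor(1-\eta)N_0\rfloor$. Suppose $c_0v^3\le N\le N_1$ and $n$ is large. The subscripts in the sum of Lemma 5 then exceed $(\log v)/(2\pi^2)$, so the sum is $O(v^{-3})$ by Lemma 1. Since $v/N\ge cv^{-3}\log n$, both the sum and the remainder are $o(v/N)$. Therefore
$$
\mathrm{Pow}(B)=L_n-(c_n+o(1))\,v/N,
$$
where $c_n\ge c>0$ by Lemma 1 and $c_n$ does not depend on $B$. Every such $N\le(1-\eta)N_1$ is thus strictly worse than $N_1$. As $\eta$ is arbitrary, $B_n^\star\ge(1-o(1))N_0$. ∎

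### A.5 Proof of Theorem 3

We first find the limiting distribution of the phases $\theta_{n,i}$. We then show that almost every limiting configuration admits a gain.

**Step 1: the phases.** Define
$$
\beta=\frac{p^2}\lambda,\qquad\gamma=\frac1{2z^2\lambda},\qquad\gamma'=\frac{p(1-p)}{2\kappa^2\lambda}.
$$
By hypothesis, $\beta$ or $\gamma$ is irrational.

For fixed $i$, the equation $b(z,s)=d_i$ gives
$$v_s^2=(m+i)^2/z^2+4p(1-p)Q(z,p)/z+o(1).$$
Substitute this into (3), and use $\xi=(i-x_n)/\kappa+o(1)$ in the quadratic term only. We obtain
$$
s_i(z)/2=-\beta n+\gamma(m+i)^2+\gamma'(i-x_n)^2+c_1+o(1)
$$
for a constant $c_1$. Put $u_n=2\gamma m$ and $A_n=\beta n-\gamma m^2+m/2$, both modulo one. Then
$$
\theta_{n,i}=A_n+y_i(x_n,u_n)+o(1)\pmod 1, \tag{14}
$$
where $y_i(x,u)=\frac{i+1}2-ui-\gamma i^2-\gamma'(i-x)^2-c_1$.

We use Weyl's theorem: a real polynomial with an irrational nonconstant coefficient is equidistributed modulo one along the positive integers (Kuipers and Niederreiter, 1974).

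**Lemma 6.** *The empirical distribution of $(x_n,u_n,A_n)$ converges on $(\mathbb R/\mathbb Z)^3$ to a product measure $\nu$ whose first and third factors are uniform.*

*Proof.* Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$ and fix integers $k_1,k_2,k_3$. We average $\mathrm e(k_1x_n+k_2u_n+k_3A_n)$.

The integers $n$ with $\lfloor zv\rfloor=m$ form a block of length $\ell_m+O(1)$, where $\ell_m=(2m+1)/(2z^2p(1-p))$. Across this block, $x_n$ increases and is within $O(1/m)$ of a linear sweep of $[0,1]$. The sum over the block is
$$
\mathrm e\big(2k_2\gamma m-k_3\gamma m^2+k_3m/2\big)\sum_n\mathrm e(k_3\beta n)\,\mathrm e(k_1x_n).
$$
If $k_3\beta\notin\mathbb Z$, the inner sum is $O(1)$ by summation by parts. If $k_3\beta\in\mathbb Z$, it is $\ell_m\mathbf 1\{k_1=0\}+O(1)$.

In the second case with $k_3\ne0$, $\beta$ is rational, so $\gamma$ is irrational. Weyl's theorem and summation by parts in $m$ then show that the average tends to zero. The limit is therefore zero unless $k_1=k_3=0$, in which case it is $\mathbf 1\{2k_2\gamma\in\mathbb Z\}$. These are the Fourier coefficients of a product measure of the stated form. ∎

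**Step 2: almost every configuration admits a gain.**

**Lemma 7.** *Let $(y_i)_{i\in\mathbb Z}$ be dense modulo one, and let $\omega_i=\varphi((i-x)/\kappa)$ with $x\in\mathbb R$ and $\kappa>0$. For almost every $A\in\mathbb R/\mathbb Z$, there is $\tau>0$ such that*
$$
\Gamma_A(\tau):=\sum_{i\in\mathbb Z}\omega_i\{\Psi_\tau(A+y_i)-\Psi_0(A+y_i)\}>0 .
$$

*Proof.* Discard the countably many $A$ for which some $A+y_i$ is an integer, and write $a_i=\mathrm{frac}\{A+y_i\}$. From the definition of $\Psi_\tau$,
$$
\Gamma_A(\tau)=\sum_i\omega_i\sum_{k\ge0}\Big\{\bar\Phi\Big(\frac{k+a_i}{\sqrt\tau}\Big)-\bar\Phi\Big(\frac{k+1-a_i}{\sqrt\tau}\Big)\Big\}. \tag{15}
$$
For real $M\ge1$, set $r_M^+=\min_{|i|\le M}a_i$ and $r_M^-=\min_{|i|\le M}(1-a_i)$.

*A sufficient condition.* Suppose $r_{5M/4}^->2r_M^+$. Put $\Lambda=M^2/(2\kappa^2)$ and $\tau=(r_M^+)^2/\Lambda$. As $M\to\infty$, the following estimates hold uniformly in $A$.

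- The positive term of (15) with $k=0$, $|i|\le M$ and $a_i=r_M^+$ is at least $e^{-(3/2+o(1))\Lambda}$.
- The negative terms with $|i|\le5M/4$ total at most $C\sum_{k\ge0}\bar\Phi((k+2)\sqrt\Lambda)=e^{-(2+o(1))\Lambda}$.
- The other negative terms total at most $C\sum_{|i|>5M/4}\omega_i=e^{-(25/16+o(1))\Lambda}$.

Since $3/2<25/16$, we get $\Gamma_A(\tau)>0$ whenever $M\ge M_0$, where $M_0$ does not depend on $A$.

*The exceptional set is null.* Let $E$ be the set of $A$ for which $\Gamma_A(\tau)\le0$ for all $\tau>0$. On $E$ we must have
$$
r_{5M/4}^-\le\min(r_M^-,\,2r_M^+)\qquad\text{for all }M\ge M_0. \tag{16}
$$
Define $\mathcal E(M)=\int_E\log(1/r_M^-)\,dA$. The set $\{r_M^-<r\}$ has measure at most $(2M+1)r$, so
$$
0\le\mathcal E(M)\le|E|\log(2M+1)+1. \tag{17}
$$
Let $U_M=r_M^+/(r_M^++r_M^-)$ and $g(u)=\max\{0,\log\frac{1-u}{2u}\}$. By (16),
$$\mathcal E(5M/4)-\mathcal E(M)\ge\int_Eg(U_M)\,dA.$$
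The points $-y_i$ with $|i|\le M$ cut the circle into arcs, and $U_M$ runs linearly from $0$ to $1$ on each arc. Hence $g(U_M)$ has average $\int_0^1g=\log\frac32$ on every arc, and its $L^2$ norm is finite and independent of $M$. By density, the length of the longest arc tends to zero. Thus $g(U_M)\to\log\frac32$ weakly in $L^2$, and
$$
\mathcal E(5M/4)-\mathcal E(M)\ge|E|\log\tfrac32+o(1).
$$
Summing along $M=(5/4)^k$ and comparing with (17) gives $|E|\log\frac32\le|E|\log\frac54$. Therefore $|E|=0$. ∎

**Step 3: conclusion.** Call a point $(x,u,A)$ *good* if $B_n^\star=O(n^2)$ and $\liminf n\Delta_n>0$ along every sequence of sample sizes tending to infinity with $(x_n,u_n,A_n)\to(x,u,A)$. By Theorem 1, every point with $x\in(0,\frac12)$ is good.

Now let $x\in(\frac12,1)$. As a polynomial in $i$, $y_i(x,u)$ has linear coefficient $\frac12-u+2\gamma'x$. By Lemma 6, this coefficient is irrational $\nu$-almost surely, and then $(y_i)$ is dense modulo one. By Lemma 7 and Fubini's theorem, for $\nu$-almost every such point, no $A+y_i$ is an integer and $\Gamma_A(\tau_0)>0$ for some $\tau_0>0$.

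Take sample sizes with $(x_n,u_n,A_n)$ converging to such a point. Take budgets, possibly infinite, with $\tau\to\tau_*\in[0,\infty)$. By (6), $v^2\varrho_i\to2\varphi(z-\delta)\omega_i$. The map $(\tau,\theta)\mapsto\Psi_\tau(\theta)$ is bounded, and it is continuous off $\{0\}\times\mathbb Z$. Lemma 5, (14) and dominated convergence therefore give
$$
v^2\{\mathrm{Pow}(B)-\mathrm{Pow}(\infty)\}\to2\varphi(z-\delta)\,\Gamma_A(\tau_*).
$$
Choosing $\tau_*=\tau_0$ shows that $\liminf n\Delta_n>0$. Since $\Gamma_A(0)=0$, the values of $\tau$ at $B_n^\star$ have no subsequence tending to zero. Hence $B_n^\star=O(n^2)$, and $\nu$-almost every point is good.

Each good point has an open neighborhood and a constant $C$ such that both bounds of the theorem hold for all large $n$ with $(x_n,u_n,A_n)$ in that neighborhood. Otherwise a diagonal sequence would contradict goodness. Finitely many of these neighborhoods have a union of $\nu$-measure at least $1-\varepsilon$. By Lemma 6 and the portmanteau theorem, the sample sizes falling in this union have lower density at least $1-\varepsilon$. Taking the largest of the finitely many constants completes the proof. ∎

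### A.6 Proof of Proposition 2

For $n\ge16$,
$$q(5)\le\tfrac1{32}<\alpha<\tfrac{43680}{863040}\le q(4)\le\tfrac1{16}.$$
Let $P_s$ be the probability of $s$ successes. By (1),
$$
\frac{\mathrm{Pow}(B)-\mathrm{Pow}(\infty)}{P_4}=\sum_{s\le4}\frac{P_s}{P_4}\,\mathbb P(V_B\ge q(s))-\sum_{s\ge5}\frac{P_s}{P_4}\,\mathbb P(V_B<q(s)). \tag{18}
$$

*Part (i).* Fix $n$ and let $B\to\infty$. By binomial large deviations, the first sum decays exponentially at rate $\mathrm{kl}(\alpha,q(4))\le I_4$. The second decays at rate $\mathrm{kl}(\alpha,q(5))\ge I_5$. Since $I_4<I_5$, (18) is eventually positive.

*Part (ii).* We have $P_s/P_4\asymp n^{s-4}$ for fixed $s$, and $P_s/P_4\le(Cn)^{s-4}$ for all $s\ge5$. For bounded $B$, (18) is negative when $n$ is large. Hence $B_n^\star\to\infty$, and it is finite by part (i).

As $B,n\to\infty$, the first sum in (18) is $e^{-B(I_4+o(1))}$, and the second is at least $cne^{-B(I_5+o(1))}$.

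For an upper bound on the second sum, let $a=j/B\to\alpha$. The function $s\mapsto\mathrm{kl}(a,2^{-s})$ is convex and vanishes at a point of $(4,5)$. It follows that $\mathrm{kl}(a,2^{-s})\ge(s-4)\,\mathrm{kl}(a,2^{-5})$ for $s\ge5$. By Chernoff's inequality, the second sum is at most
$$\sum_{k\ge1}\big(Cne^{-B(I_5+o(1))}\big)^k.$$

Positivity of (18) at $B_n^\star$ forces $B_n^\star\ge(1-o(1))(\log n)/(I_5-I_4)$. Conversely, fix $b>1/(I_5-I_4)$. At $B=\lceil b\log n\rceil$, (18) equals $n^{-bI_4+o(1)}$. At $B_n^\star$, it is at most $e^{-B_n^\star(I_4+o(1))}$. Hence $B_n^\star\le(b+o(1))\log n$. Letting $b$ decrease to $1/(I_5-I_4)$ proves the claim. ∎
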